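# THE EXACT ORDINAL LENGTH OF OPTIMALITY CERTIFICATES WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

We study convex programs with finite value whose constraints $h(x,t)\le 0$ are indexed by a $k$-dimensional torus, with $h(x,\cdot)$ in a Denjoy–Carleman class. The *depth* of such a program is the least number of facial reduction steps, each using one distribution, after which a Lagrange multiplier exists. For a quasianalytic class the depth is at most the ordinal $\omega^k$, and every ordinal up to $\omega^k$ is the depth of a linear program on $\ell_2$ with real analytic data. For programs in $n$ variables the greatest depth in such a class is $\min(\omega^k,\omega\cdot n)$. If the class is not quasianalytic, then every countable ordinal occurs on $\ell_2$, and some linear programs have no certificate of any length.

*Key words:* Convex Program, Equality Set, Facial Reduction, Singularity Degree, Lagrange Multipliers, Quasianalytic Functions, Semi-infinite Programs.

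## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad \text{minimize } f(x),\quad\text{subject to } g(x)\in -S.$$

Here $x$ ranges over a real vector space $X$, $g(x)=h(x,\cdot)$ is a smooth function on the torus $T=R^k/2\pi Z^k$ with $k\ge1$, and $S$ is a cone of nonnegative functions. The functions $f:X\to R\cup\{\infty\}$ and $h(\cdot,t)$ are convex. We assume throughout that the optimal value $\mu$ is finite and that $f$ is finite on the feasible set $F$.

Borwein and Wolkowicz [7, Theorem 4.1] characterized optimality for such programs without a constraint qualification. They split the indices into three parts: the *equality set*

$$\mathcal P^{=}=\{t\in T: h(x,t)=0\text{ for all }x\in F\},$$

a compact set $Q$ disjoint from $\mathcal P^=$, and a remainder $\mathcal R$. They then obtained a multiplier $\lambda$ for the constraints in $Q$ with

$$\mu=\inf\{f(x)+\lambda g(x): h(x,t)\le0\text{ for all }t\in\mathcal R\cup\mathcal P^=\}.\tag{1.1}$$

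This relation takes $\mathcal P^=$ as known, and it leaves the constraints in $\mathcal R$ in place. For finitely many constraints neither is an obstacle. The remainder can be omitted [7, Corollary 4.2], which gives conditions of the type in [3], and the equality set is found in finitely many steps [1].

We determine how far this extends to a continuum of constraints. The general method for verifying equalities and removing the remainder is facial reduction [6]. Each step combines the constraints into one inequality which forces further equalities. We continue the steps transfinitely, and call the least number needed before a multiplier exists the *depth* of (P). Let $h(x,\cdot)$ lie in a fixed Denjoy–Carleman class. We prove the following.

(i) If the class is quasianalytic, then the depth is at most $\omega^k$. It is less than $\omega^{d+1}$ if $\mathcal P^=$ has dimension at most $d<k$, and it is at most $\omega\cdot n$ if $X=R^n$.

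(ii) Every ordinal $\alpha\le\omega^k$ is the depth of a linear program on $\ell_2$ with real analytic data. If $\alpha<\omega^{d+1}$ with $d<k$, its equality set can be taken of dimension at most $d$.

(iii) The depth $\min(\omega^k,\omega\cdot n)$ is attained by a convex program on $R^n$ in which each $h(x,\cdot)$ is a trigonometric polynomial. In particular, one variable and one index can already require infinitely many steps.

(iv) If the class is not quasianalytic, then every countable ordinal is the depth of a linear program on $\ell_2$. There is also such a program, with a single equality index, for which no chain of reductions leads to a multiplier.

The lower bounds concern facial reduction certificates, as defined in Section 2. They persist if all available reducing functionals are used together at every step.

For finite dimensional cones the number of steps is finite. It has been studied as the singularity degree by Sturm [15], Liu and Pataki [12], Lourenço, Muramatsu and Tsuchiya [13] and Hu [10], among others. For a one-dimensional index set, Kostyukova, Tchemisova and Yermalinskaya [11] find the equality ('immobile') indices under assumptions that make the process finite. We know of no earlier exact transfinite bound for facial reduction. Arbitrary countable ordinals, as in (iv), are familiar from the theory of weak* sequential closures (see [14]).

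Two ideas come from algebra. Bass [2] bounded the length of descending chains of ideals in a Noetherian ring by induction on dimension. Lemma 3.1 follows that pattern, but Noetherianity is not available in quasianalytic classes, so we use jets and resolution of singularities [4]. Order units on ideals of functions were used by Burgdorf, Scheiderer and Schweighofer [8]. A bound on chains does not show that a program can force a long chain. The constructions which do so are our main contribution.

Section 2 defines the depth and collects the facts we need about faces. Section 3 proves (i) (Theorem 3.1). Section 4 proves (ii) and (iii) (Theorems 4.1 and 4.2). Section 5 gives the examples for (iv).

## 2. Preliminaries

Fix $M_j=m_1m_2\cdots m_j$, $M_0=1$, where $(m_j)$ is nondecreasing and $1\le m_j\le A^j$ for some $A$. A smooth function $y$ is of class $C_M$ if, on each compact set,

$$|\partial^\nu y|\le CL^{|\nu|}\,|\nu|!\,M_{|\nu|}\quad\text{for all }\nu,\tag{2.1}$$

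for some constants $C,L$. The class contains the real analytic functions, which correspond to $M_j=1$. It is closed under products, composition, differentiation and division by a coordinate [4, Sections 2–4]. It is *quasianalytic* if $\sum 1/(jm_j)=\infty$. In that case a function on a connected domain is determined by its Taylor series at one point.

We let $Y=C_M(T)$ and $S=\{y\in Y:y\ge0\}$, and we assume that $g:X\to Y$. We write $Y_L$ for the Banach space of functions on $T$ satisfying (2.1) with a given $L$, and $\|\cdot\|_r$ for the $C^r$ norm. The letter $C$ denotes a positive constant which may change from line to line. We write $y\preceq z$ if $y\le Cz$ on $T$ for some $C$.

A *face* of $S$ is a convex cone $E\subset S$ such that $y\in S$ and $y\le z\in E$ imply $y\in E$. The *minimal face* of (P) is

$$S^f=\{y\in S: y\preceq -g(x)\text{ for some }x\in F\}.$$

For a face $E\supset S^f$, put

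$$F_E=\{x\in X:g(x)\in E-E\}\supset F.$$

Let $\lambda$ be a distribution on $T$ which is nonnegative on $E$. We say that $\lambda$ is *reducing* for $E$ if

$$\lambda g(x)\ge0\quad\text{for all }x\in F_E,$$

and that $\lambda$ is a *multiplier* for $E$ if

$$f(x)+\lambda g(x)\ge\mu\quad\text{for all }x\in F_E.\tag{2.2}$$

A reducing $\lambda$ vanishes on $g(F)$, so $E\cap\ker\lambda$ is again a face containing $S^f$.

A *reduction chain of length* $\alpha$ is a family $(E_\beta)_{\beta\le\alpha}$ such that

- $E_0=S$;
- $E_{\beta+1}=E_\beta\cap\ker\lambda_\beta$, with $\lambda_\beta$ reducing for $E_\beta$;
- $E_\beta=\bigcap_{\gamma<\beta}E_\gamma$ at limit ordinals $\beta$.

A *certificate* is a reduction chain together with a multiplier for its last face. The *depth* of (P) is the least length of a certificate. Since $0$ is always reducing, a certificate can be lengthened at will.

Certificates are optimality conditions in the usual sense. Suppose that $a\in F$, that $E$ ends a reduction chain, and that $\lambda\ge0$ on $E$. If $f(a)\le f+\lambda g$ on $F_E$, then $a$ is optimal. Conversely, if $a$ is optimal, then every multiplier for $E$ satisfies this inequality and $\lambda g(a)=0$. Depth $0$ means that an ordinary Lagrange multiplier exists.

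*For the rest of this section $C_M$ is quasianalytic.* Let $B_d=[-1,1]^d$. We use resolution of singularities in the following form.

**(R)** *Let $y_1,\dots,y_n$ be nonzero functions of class $C_M$ on a connected open set $U\subset R^d$, and let $K\subset U$ be compact. There are finitely many $C_M$ maps $\sigma$ ('charts') from an open cube containing $B_d$ into $U$ with the following properties. The sets $\sigma(B_d)$ cover $K$, and each $y_i\circ\sigma(s)$ is a monomial $s^a$ times a nowhere vanishing function of class $C_M$.*

This is [4, Theorem 5.9] applied to $y_1\cdots y_n$. The factors inherit the monomial form: if a product vanishes on a coordinate hyperplane, then so does one factor, which can be divided by that coordinate. We write $y\circ\sigma\sim s^a$, and apply (R) on $T$ through periodic functions.

We say that $W\subset T$ has *dimension at most* $d$ if it is covered by finitely many sets $\varphi(B_d)$, where each $\varphi$ is of class $C_M$ on an open cube containing $B_d$. Dimension at most $0$ means finite, and dimension at most $-1$ means empty. Applying (R) to $y\circ\varphi$ gives:

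$$\text{if } y\in Y\text{ is not identically zero on }\varphi(B_d),\text{ its zeros there have dimension at most }d-1.\tag{2.3}$$

For $e\in S$, let

$$I(e)=\{y\in Y:|y|\preceq e\},\qquad \|y\|_e=\inf\{c\ge0:|y|\le ce\}.$$

**Lemma 2.1.** *Let $0\ne e\in S$. Choose charts with $e\circ\sigma\sim s^a$, and let $\kappa$ be the largest $|a|$ that occurs.*

(a) *A function $y\in Y$ lies in $I(e)$ if and only if, in every chart,*

$$\partial_j^{\,i}(y\circ\sigma)=0\ \text{ on }B_k\cap\{s_j=0\}\quad\text{for all }j\text{ and all }i<a_j.\tag{2.4}$$

(b) *$\|y\|_e\le C\|y\|_\kappa$ for all $y\in I(e)$.*

(c) *Let $N\ge1$ and $r=N+2\kappa$. If $y\in I(e)$ and all derivatives of $y$ of order less than $r$ vanish at $p$, then*

$$|y(t)|\le C\|y\|_r\,e(t)\operatorname{dist}(t,p)^N\quad\text{for all }t,$$

*with $C$ independent of $y$ and $p$.*

**Proof.** Clearly $y\in I(e)$ implies (2.4). Assume (2.4), and let $t=\sigma(s)$ and $0<\eta\le1$. Apply Taylor's formula about $s_j=0$, to order $a_j$, in each variable with $|s_j|\le\eta$. In the other variables use $1\le(|s_j|/\eta)^{a_j}$. This gives

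$$|y(t)|\le C\eta^{-\kappa}e(t)\max\{|\partial^\nu y(t')|:|\nu|\le\kappa,\ \operatorname{dist}(t',t)\le C\eta\}.$$

The choice $\eta=1$ proves (a) and (b). For (c), the case $t=p$ is trivial. Otherwise take $\eta=\min(1,\operatorname{dist}(t,p))$. The maximum above is then at most $C\|y\|_r\eta^{r-\kappa}$. ∎

By (b), the normed space $(I(e),\|\cdot\|_e)$ is separable. Moreover, a linear functional on $I(e)$ which is nonnegative on $S\cap I(e)$ is bounded in $\|\cdot\|_e$, hence in $\|\cdot\|_\kappa$. It therefore extends to a distribution.

For nonnegative functions $e,e'$, let $W(e,e')$ be the set of points having no neighbourhood on which $e\le Ce'$ for some $C$. This set is closed. By compactness, it is empty exactly when $e\preceq e'$. The next lemma is a Łojasiewicz inequality.

**Lemma 2.2.** *Let $e,e'\in S$ be nonzero, and let $W\supset W(e,e')$ be closed and nonempty. Then, for some $N\ge1$,*

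$$e(t)\operatorname{dist}(t,W)^N\le Ce'(t)\quad\text{for all }t.$$

**Proof.** Choose charts with $e\circ\sigma\sim s^a$ and $e'\circ\sigma\sim s^b$. If $b_j>a_j$, then $s^a/s^b$ is unbounded near a dense set of points of $B_k\cap\{s_j=0\}$. So $\sigma$ maps this set into $W$, and $\operatorname{dist}(\sigma(s),W)\le C|s_j|$. Any $N\ge1$ which is at least every $|b|$ now works. ∎

The following lemma is related to the resolution of ideals that are not finitely generated [5, Theorem 3.1]. We give a direct proof.

**Lemma 2.3.** *Every face $E$ of $S$ equals $S\cap I(e)$ for some $e\in E$. Moreover, $E-E=I(e)$.*

**Proof.** If the first statement fails, there are nonzero $y_1,y_2,\ldots\in E$ with

$$y_{n+1}\not\preceq e_n:=y_1+\dots+y_n\quad\text{for all }n.$$

Put $c_j=1+\sum_{i<j}1/(im_i)$ and $m_j'=c_jm_j$. Then $c_j\uparrow\infty$, $c_j\le j$, and

$$\sum\frac1{jm'_j}=\sum\frac{c_{j+1}-c_j}{c_j}\ge\sum\log\frac{c_{j+1}}{c_j}=\infty.$$

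Thus $C_{M'}$ is another quasianalytic class of the kind considered. Every member of $Y$ satisfies (2.1) for $M'$ with $L=1$. So, for small $\varepsilon_n>0$, the series $y=\sum\varepsilon_ny_n$ converges in $C^\infty(T)$ to a function of class $C_{M'}$.

Fix $p\in T$. The ring of formal power series at $p$ is Noetherian. Hence the ideal generated by the Taylor series of all the $y_i$ is generated by the first $n$ of them, for some $n$. By Krull's intersection theorem this ideal is closed under coefficientwise limits, so it contains the Taylor series of $y$.

We claim that $p\notin W(y,e_n)$. Choose charts of class $C_{M'}$ with $y\circ\sigma\sim s^a$ and $e_n\circ\sigma\sim s^b$. If the claim fails, lift a sequence $t_l\to p$ with $y(t_l)>l\,e_n(t_l)$ to the charts and pass to a convergent subsequence. We obtain a chart, a point $s^0$ and an index $j$ with

$$\sigma(s^0)=p,\qquad s_j^0=0,\qquad a_j<b_j.$$

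Since $0\le y_i\le e_n$ for $i\le n$, the Taylor series of $y_i\circ\sigma$ at $s^0$ is divisible by $s_j^{b_j}$. The same then holds for $y\circ\sigma$, which contradicts $a_j<b_j$.

The compact sets $W(y,e_n)$ therefore decrease and have empty intersection. One of them is empty, and then $y_{n+1}\preceq y\preceq e_n$, a contradiction. The second statement follows by writing $z\in I(e)$ as $(z+Ce)-Ce$. ∎

## 3. Upper bounds for the depth

In this section $C_M$ is quasianalytic. We first bound the length of any decreasing chain of faces.

**Lemma 3.1.** *Let $(e_\beta)_{\beta\le\alpha}$ be nonzero members of $S$ such that the spaces $I(e_\beta)$ strictly decrease. If $W(e_0,e_\alpha)$ has dimension at most $d$, then $\alpha<\omega^{d+1}$.*

**Proof.** We use induction on $d$. If $d=-1$, then $e_0\preceq e_\alpha$, and so $\alpha=0$.

Let $d\ge0$. Cover $W(e_0,e_\alpha)$ by a nonempty finite union $W=\bigcup W_i$ of sets $W_i=\varphi_i(B_d)$. Take $N$ from Lemma 2.2 for $e_0,e_\alpha,W$, and then $r$ from Lemma 2.1(c) for $e_0$. Let $J_py$ be the vector of derivatives of $y$ at $p$ of order less than $r$, and put

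$$\operatorname{rk}_i(\beta)=\max_{p\in W_i}\dim J_pI(e_\beta).$$

These integers are nonincreasing in $\beta$. Hence $[0,\alpha]$ splits into finitely many intervals on which all of them are constant.

Let $\beta<\gamma$ lie in one such interval. For each $i$, choose $\operatorname{rk}_i(\gamma)$ functions $y_{il}\in I(e_\gamma)$ whose jets are independent at some point of $W_i$. Let $\Delta_i(p)$ be the Gram determinant of the vectors $J_py_{il}$, with $\Delta_i=1$ if there are none. Then $\Delta_i\in Y$. By (2.3), the closed set

$$W'=\bigcup_i\{p\in W_i:\Delta_i(p)=0\}$$

has dimension at most $d-1$. We show that

$$W(e_\beta,e_\gamma)\subset W'.\tag{3.1}$$

Let $p_0\notin W'$. If $p_0\notin W$, then $e_0\le Ce_\alpha$ near $p_0$, and hence $e_\beta\le Ce_\gamma$ there. Suppose that $p_0\in W$, and choose a closed ball $U$ about $p_0$ which misses $W'$. For $t$ close to $p_0$, a point $p\in W$ nearest to $t$ lies in some $U\cap W_i$. On this compact set $\Delta_i$ is bounded away from $0$.

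Since $\operatorname{rk}_i(\beta)=\operatorname{rk}_i(\gamma)$, the vectors $J_py_{il}$ form a basis of $J_pI(e_\beta)$. So there are numbers $c_l$, bounded independently of $t$, such that

$$z=e_\beta-\sum_lc_ly_{il}\in I(e_0)\quad\text{satisfies}\quad J_pz=0.$$

The norm $\|z\|_r$ is also bounded independently of $t$. Lemmas 2.1(c) and 2.2 give

$$|z(t)|\le Ce_0(t)\operatorname{dist}(t,W)^N\le Ce_\alpha(t).$$

Since $e_\alpha$ and all the $y_{il}$ lie in $I(e_\gamma)$, we get $e_\beta(t)\le Ce_\gamma(t)$ near $p_0$. This proves (3.1).

By the induction hypothesis, $\gamma<\beta+\omega^d$. Each of the finitely many intervals therefore has order type at most $\omega^d$, and $\alpha<\omega^{d+1}$. ∎

**Theorem 3.1.** *Let $C_M$ be quasianalytic. Then* (P) *has a certificate, and its depth is*

(a) *at most $\omega^k$;*

(b) *less than $\omega^{d+1}$, if $\mathcal P^=$ has dimension at most $d<k$;*

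(c) *at most $\omega\cdot n$, if $X=R^n$.*

**Proof.** *The chain.* Let $E=S\cap I(e)$ be a face strictly containing $S^f$, and put

$$K(E)=\{y\in I(e):y\le-g(x)\text{ for some }x\in X\}.$$

This set is convex and contains $0$. Since $e\notin S^f$, it misses the open convex cone $\{y\in I(e):e\preceq y\}$. By separation, the set

$$\Lambda(E)=\{\lambda\in I(e)^*:\ \lambda\ge0\text{ on }E,\ \ \lambda\le0\text{ on }K(E),\ \ \lambda e=1\}$$

is nonempty. Its members extend to reducing distributions.

The set $\Lambda(E)$ lies in the dual unit ball of a separable space, so it has a $w^*$-dense sequence $(\lambda^i)_{i\ge1}$. We reduce $E$ by $\lambda=\sum2^{-i}\lambda^i\in\Lambda(E)$. Then $E\cap\ker\lambda$ omits $e$ and is annihilated by all of $\Lambda(E)$.

Repeating this step, we obtain a strictly decreasing reduction chain

$$E_\beta=S\cap I(e_\beta),\quad\beta\le\alpha,\qquad e_0=1,\qquad E_\alpha=S^f.$$

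By the definition of $S^f$, we may take $e_\alpha=-g(\hat x)$ with $\hat x\in F$. The zero set of $e_\alpha$ is then $\mathcal P^=$.

*The multiplier.* This is the usual argument under Slater's condition (compare [6]). If $e_\alpha=0$, then $F_{S^f}=F$ and $\lambda=0$ works. Otherwise consider

$$v(z)=\inf\{f(x):g(x)\le z\},\qquad z\in I(e_\alpha).$$

This function is convex and nonincreasing, $v(0)=\mu$, and $v\le f(\hat x)$ on the unit ball. So it has a subgradient $-\lambda$ at $0$. Monotonicity gives $\lambda\ge0$ on $S^f$, and taking $z=g(x)$ gives (2.2).

(a), (b). For $e_\beta\ne0$, the set $W(1,e_\beta)$ is the zero set of $e_\beta$. It has dimension at most $k-1$ by (2.3). Lemma 3.1 gives $\beta<\omega^k$ for every $\beta<\alpha$, and (a) follows. In case (b), $\mathcal P^=$ has measure zero, so $e_\alpha\neq0$. Lemma 3.1 then applies with $W(1,e_\alpha)=\mathcal P^=$.

(c). The sets $\Omega_\beta=\{x:g(x)\preceq e_\beta\}$ are convex, they decrease, and $\Omega_\beta\supset F_{E_\beta}\supset F$. It suffices to prove that

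$$\gamma=\beta+\omega\le\alpha\quad\text{implies}\quad\dim\Omega_\gamma<\dim\Omega_\beta.\tag{3.2}$$

Indeed, if $\alpha\ge\omega\cdot n$, then (3.2) makes $\Omega_{\omega\cdot n}$ a single point, and $0$ is a multiplier for $E_{\omega\cdot n}$.

Suppose that (3.2) fails. Choose $x_0$ in the relative interior of $\Omega_\gamma$, and $c>0$ such that

$$z:=-g(x_0)+ce_\gamma\ge e_\gamma.$$

For each $x\in\Omega_\beta$ we can write $x_0=\tau x+(1-\tau)x'$ with $0<\tau<1$ and $x'\in\Omega_\gamma$. Convexity gives $-\tau g(x)\le-g(x_0)+Ce_\gamma\preceq z$. Consequently,

$$y\preceq z\quad\text{for all }y\in K(E_\delta),\ \beta\le\delta<\gamma.\tag{3.3}$$

If $z=0$, then $\Lambda(E_\beta)$ contains a multiple of every point evaluation that is positive at $e_\beta$. This gives $E_{\beta+1}=\{0\}$, which is impossible. So $z\ne0$, and we choose charts with $z\circ\sigma\sim s^b$.

Fix a chart and an index $j$. Let $o(\delta)\le\infty$ be the least $i$ such that $\partial_j^{\,i}(e_\delta\circ\sigma)$ is not identically zero on $H=B_k\cap\{s_j=0\}$. It is nondecreasing in $\delta$. Suppose that $i=o(\delta)<b_j$. At each $s^0\in H$ where the denominator is nonzero, define

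$$\lambda y=\frac{\partial_j^{\,i}(y\circ\sigma)(s^0)}{\partial_j^{\,i}(e_\delta\circ\sigma)(s^0)},\qquad y\in I(e_\delta).$$

This is the limit of $y/e_\delta$ along the image of the $s_j$-line through $s^0$. Along that line $z/e_\delta\to0$. By (3.3), $\lambda\in\Lambda(E_\delta)$, and so $\lambda e_{\delta+1}=0$.

At the other points of $H$, the derivative $\partial_j^{\,i}(e_{\delta+1}\circ\sigma)$ vanishes because $e_{\delta+1}\preceq e_\delta$. Hence $o(\delta+1)>o(\delta)$.

After finitely many steps, therefore, $o(\delta)\ge b_j$ for all charts and all $j$. Lemma 2.1(a) gives $e_\delta\le c'z$ for some $\delta<\gamma$ and $c'>0$. Then

$$y=e_\delta/c'-ce_\gamma\le-g(x_0),$$

so $y\in K(E_\delta)$. But the functional in $\Lambda(E_\delta)$ used in the chain vanishes at $e_\gamma$, so its value at $y$ is $1/c'>0$. This contradiction proves (3.2). ∎

**Remark 3.1.** At the minimal face, (2.2) is a form of (1.1) with no remainder. By Lemma 2.1(a), the set $F_{S^f}$ is defined by linear equations in the derivatives of $h(x,\cdot)$ at points of $\mathcal P^=$. (If $S^f=\{0\}$, the equations are $h(x,t)=0$ for all $t$.)

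This set contains the one over which (1.1) minimizes. Indeed, if $g(x)\le0$ off a compact set disjoint from $\mathcal P^=$, then $g(x)\preceq e_\alpha$. So $x_\tau=\tau x+(1-\tau)\hat x$ is feasible for small $\tau>0$, and $-Ce_\alpha\le g(x_\tau)\le\tau g(x)$.

## 4. Lower bounds for the depth

In this section $C_M$ need not be quasianalytic. We first build linear programs whose equality indices can only be discovered one at a time, in a prescribed order.

Let $\mathcal A\subset Y_2$ be an algebra containing the trigonometric polynomials, and let $\alpha$ be a countable ordinal. Suppose we are given points $p_\gamma\in T$ for $\gamma<\alpha$, and functions $w_\beta\in\mathcal A\cap S$ for $\beta\le\alpha$, such that

$$w_\beta(p_\gamma)=0\quad\text{if and only if}\quad\gamma<\beta.\tag{4.1}$$

In particular the points are distinct. Put

$$G_\beta=\{y\in\mathcal A\cap S:y(p_\gamma)=0\text{ for all }\gamma<\beta\},\qquad H_\beta=G_\beta-G_\beta.$$

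Thus $H_\beta$ consists of the $y\in\mathcal A$ with $|y|\le e$ for some $e\in G_\beta$. Its members vanish, together with their gradients, at each $p_\gamma$ with $\gamma<\beta$.

Call $v$ *adapted at* $\gamma<\alpha$ if

$$v\in H_\gamma,\qquad v(p_\gamma)=0,\qquad\nabla v(p_\gamma)\ne0,$$

and also $v(p_{\gamma+1})\ne0$ when $\gamma+1<\alpha$.

**Lemma 4.1.** *Let $\beta\le\gamma\le\alpha$ with $\gamma<\beta+\omega$, and let $\varepsilon>0$. Suppose that $z\in H_\beta$ vanishes at $p_\delta$ for $\beta\le\delta<\gamma$. Then there is $v\in H_\gamma$ with $|v-z|\le\varepsilon w_\beta$. If also $\gamma<\alpha$ and $z(p_\gamma)=0$, then $v$ can be chosen adapted at $\gamma$.*

**Proof.** Let $\delta,\delta'$ range over the finitely many ordinals in $[\beta,\gamma+1]$ which are less than $\alpha$. Put

$$d_\delta(t)=\sum_j\big(1-\cos(t_j-p_{\delta j})\big),\qquad\chi_\delta=\prod_{\delta'\ne\delta}\frac{d_{\delta'}}{d_{\delta'}(p_\delta)},$$

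$$q(t)=\frac1N\sum_\delta\chi_\delta(t)\sum_jc_{\delta j}\sin N(t_j-p_{\delta j}),$$

where $N$ is a positive integer. The trigonometric polynomial $q$ vanishes at each $p_\delta$ and has gradient $(c_{\delta j})_j$ there. It tends uniformly to $0$ as $N\to\infty$.

Since $w_\beta(p_\delta)>0$, we can choose the $c_{\delta j}$, independently of $N$, so that $v=z+w_\beta q$ has zero gradient at $p_\delta$ for $\delta<\gamma$. If $\gamma<\alpha$, we also make the gradient at $p_\gamma$ nonzero. Take $N$ large. If necessary, add a small multiple of $w_\beta\chi_{\gamma+1}$ to make $v(p_{\gamma+1})\neq0$.

It remains to check that $v\in H_\gamma$. Choose $e\in G_\beta$ with $e\ge|v|+w_\beta$. At each $p_\delta$ with $\beta\le\delta<\gamma$, the function $e$ is positive and $v$ vanishes to second order. Hence

$$|v|\preceq e\prod_{\beta\le\delta<\gamma}d_\delta\in G_\gamma.\qquad∎$$

For each $\beta\le\alpha$, fix a sequence $D_\beta$ in $G_\beta$ which contains $w_\beta$ and is dense in $G_\beta$ for the $C^\infty$ topology.

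**Lemma 4.2.** *There are functions $v_\gamma$, adapted at $\gamma$ for each $\gamma<\alpha$, with the following property. Let $\beta<\alpha$, and let $\lambda$ be a distribution which is nonnegative on $G_\beta$ and vanishes on*

$$V_\beta=\{v_\gamma:\beta\le\gamma<\alpha\}\cup D_\alpha.$$

*Then $\lambda$ vanishes on $G_{\beta+1}$.*

**Proof.** Call $(\beta,y,m)$ a *task* if $\beta<\alpha$, $y\in D_{\beta+1}$ and $m$ is a positive integer. We arrange that for every task there is $z$ with

$$z\in\operatorname{span}V_\beta+H_\alpha,\qquad|y-z|\le w_\beta/m.\tag{4.2}$$

This suffices. By continuity $\lambda$ vanishes on $H_\alpha$, so $\lambda z=0$. Since $w_\beta/m\pm(y-z)\in G_\beta$, we get $|\lambda y|\le\lambda w_\beta/m$ for all $m$. Thus $\lambda$ vanishes on $D_{\beta+1}$, and hence on $G_{\beta+1}$.

Split $[0,\alpha)$ into blocks $[\xi,\xi+\omega)$, where $\xi$ is zero or a limit ordinal, and possibly a last finite block.

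In an infinite block, assign to the countably many tasks with $\beta$ in that block distinct ordinals $\gamma\ge\beta$ of the block. Define the $v_\gamma$ in increasing order. If $\gamma$ has no task, take any adapted function; one exists by Lemma 4.1 with $z=0$.

Suppose that $\gamma$ has the task $(\beta,y,m)$. We have $v_\delta(p_{\delta'})=0$ for $\delta'\le\delta$, and $v_\delta(p_{\delta+1})\ne0$. By solving a triangular system, we find

$$l\in\operatorname{span}\{v_\delta:\beta\le\delta<\gamma\}$$

which agrees with $y$ at $p_{\beta+1},\dots,p_\gamma$. Both $l$ and $y$ vanish at $p_\beta$. Lemma 4.1, applied to $y-l\in H_\beta$, gives an adapted $v_\gamma$ with $|y-l-v_\gamma|\le w_\beta/m$. So (4.2) holds with $z=l+v_\gamma$.

In a last finite block, take any adapted functions. For a task in this block, interpolate $y$ in the same way at all $p_\delta$ with $\beta<\delta<\alpha$. Lemma 4.1 with $\gamma=\alpha$ then approximates $y-l$ by a member of $H_\alpha$, which gives (4.2). ∎

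**Proposition 4.1.** *Under assumption* (4.1) *there is a program* (P) *on $\ell_2$, with $f$ and $g:\ell_2\to Y_2$ continuous and linear, whose depth is exactly $\alpha$. Its equality set lies in the zero set of $w_\alpha$.*

**Proof.** List the functions $v_\gamma$ and the terms of $D_\alpha$ as a sequence $(v_i)$. Rescale them by positive constants so that their norms in $Y_2$ are summable. This does not affect Lemma 4.2. Write $x_\gamma$ for the coordinate of $x\in\ell_2$ that belongs to $v_\gamma$. Set

$$g(x)=-\sum_ix_iv_i,\qquad f_\pm(x)=\pm\sum_{\gamma<\alpha}c_\gamma x_\gamma,$$

where the $c_\gamma$ are nonzero and square summable. The unit vector belonging to $w_\alpha$ is feasible, which proves the statement on $\mathcal P^=$. We show that one of the objectives $f_\pm$ gives depth $\alpha$.

*Both depths are at most $\alpha$.* Let

$$E_\beta=\{y\in S:y(p_\gamma)=0\text{ for all }\gamma<\beta\}.$$

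If $g(x)\in E_\beta-E_\beta$, then $x_\gamma=0$ for all $\gamma<\beta$. For otherwise, at the least $\gamma$ with $x_\gamma\ne0$, the gradient of $g(x)$ at $p_\gamma$ is $-x_\gamma\nabla v_\gamma(p_\gamma)\neq0$, whereas members of $E_\beta$ have zero gradient there.

For $\beta<\alpha$, all the remaining $v_i$ vanish at $p_\beta$. So evaluation at $p_\beta$ is reducing for $E_\beta$, and $(E_\beta)_{\beta\le\alpha}$ is a reduction chain. Both objectives vanish on $F_{E_\alpha}\supset F$. Thus $\mu=0$, and $0$ is a multiplier for $E_\alpha$.

*Every reduction chain $(E'_\beta)$ satisfies*

$$E'_\beta\supset G_\beta\quad\text{for }\beta\le\alpha.\tag{4.3}$$

This is clear at $0$, and it passes to limit ordinals. Suppose it holds at $\beta<\alpha$. Then the subspace $F_{E'_\beta}$ contains the unit vectors belonging to $V_\beta$. A reducing functional therefore vanishes on $V_\beta$, and by Lemma 4.2 on $G_{\beta+1}$.

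*One depth is at least $\alpha$.* Otherwise both objectives have certificates of a common length $\beta<\alpha$, with multipliers $\lambda_\pm$. By (4.3), both multipliers are nonnegative on $G_\beta$. Applying (2.2) to the unit vectors belonging to $V_\beta$ and to their negatives, we get

$$\lambda_\pm v_\gamma=\pm c_\gamma\quad(\beta\le\gamma<\alpha),\qquad\lambda_\pm=0\text{ on }D_\alpha.$$

By Lemma 4.2, $\lambda_++\lambda_-$ vanishes on $G_{\beta+1}$. Each summand is nonnegative there, so $\lambda_+$ vanishes on $H_{\beta+1}$.

By Lemma 4.1, for each $\varepsilon>0$ there is $v\in H_{\beta+1}$ with $|v_\beta-v|\le\varepsilon w_\beta$. Hence $|c_\beta|=|\lambda_+v_\beta|\le\varepsilon\lambda_+w_\beta$ for every $\varepsilon>0$. This contradicts $c_\beta\neq0$. ∎

We can now show that parts (a) and (b) of Theorem 3.1 are best possible.

**Theorem 4.1.** *For every ordinal $\alpha\le\omega^k$ there is a linear program on $\ell_2$ of depth exactly $\alpha$, in which each $h(x,\cdot)$ extends to an entire function. If $\alpha<\omega^{d+1}$ with $d<k$, its equality set can be taken to have dimension at most $d$.*

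**Proof.** Let $\mathcal A$ be the trigonometric polynomials, and let $a_m=1/(m+1)$ for $m\ge0$. Write each $\beta<\omega^k$ as

$$\beta=\omega^{k-1}n_1+\omega^{k-2}n_2+\dots+n_k.$$

Put $p_\beta=(a_{n_1},\dots,a_{n_k})$ and

$$w_\beta(t)=\prod_{j=1}^k\ \prod_{m<n_j}\Big(1-\cos(t_j-a_m)+\sum_{i<j}\big(1-\cos(t_i-a_{n_i})\big)\Big).$$

Let $w_{\omega^k}=0$. The factor $(j,m)$ vanishes at $p_\gamma$ exactly when the digits of $\gamma$ begin with $n_1,\dots,n_{j-1},m$. Since the ordinals are ordered lexicographically by their digits, (4.1) holds, and Proposition 4.1 applies.

In its proof, rescale the $v_i$ further so that $|v_i|\le2^{-i}$ on the complex ball of radius $i$. Then every $g(x)$ is entire.

Finally, the factor $(j,m)$ vanishes on a subtorus of dimension $k-j$. If $\alpha<\omega^{d+1}$, only factors with $k-j\le d$ occur in $w_\alpha$. ∎

The common zeros of $E_\beta$ are the indices known to lie in $\mathcal P^=$ after $\beta$ steps. The case $\alpha=\omega^k$ thus measures the cost of finding the equality set.

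**Corollary 4.1.** *There is a linear system on $\ell_2$ with real analytic data and $\mathcal P^==T$ such that, in every reduction chain and at every stage $\beta<\omega^k$, the common zeros of the face $E_\beta$ form a set of measure zero.*

**Proof.** Take $\alpha=\omega^k$ above. A trigonometric polynomial vanishing at all the $p_\gamma$ is zero, so $G_\alpha=\{0\}$. A feasible $x$ has $x_\gamma=0$ for all $\gamma$, and hence $g(x)=0$. On the other hand, (4.3) shows that $E_\beta$ contains the nonzero trigonometric polynomial $w_\beta$. ∎

We turn to part (c) of Theorem 3.1. The constraints are now piecewise affine in $x$.

**Theorem 4.2.** *Let $n=1$, or let $n\ge2$ and $k\ge2$. There is a program* (P) *on $R^n$, with linear objective and with each $h(x,\cdot)$ a trigonometric polynomial, which has no certificate of length less than $\omega\cdot n$. Consequently, for a quasianalytic class and all $n,k\ge1$, the greatest depth of a program on $R^n$ is $\min(\omega^k,\omega\cdot n)$.*

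**Proof.** *A convex curve.* Let $\phi(\theta)=\exp(-1/\theta)$ on $(0,1]$, with $\phi(0)=0$. For $j\ge0$, approximate the continuous function $\phi/\theta^j-2\cdot5^{-j}$ within $5^{-j}$ by a polynomial, and multiply by $\theta^j$. We get a polynomial $\eta_j$, divisible by $\theta^j$, such that $\rho_j=\phi-\eta_j$ satisfies

$$5^{-j}\theta^j\le\rho_j\le3\cdot5^{-j}\theta^j\quad\text{on }[0,1].\tag{4.4}$$

Define a polynomial $\Gamma(\xi)$ in $\theta$ for each real $\xi$ as follows. Put $\Gamma(\xi)=-\xi$ for $\xi\le0$, and $\Gamma(2^{-j})=-2^{-j}\eta_j$ for $j\ge0$. Interpolate affinely between consecutive points $2^{-j}$, and continue the last piece to $+\infty$.

For fixed $\theta$, this function of $\xi$ is continuous. Its slope on $[2^{-j-1},2^{-j}]$ is $-\phi+2\rho_j-\rho_{j+1}$, and (4.4) gives

$$\tfrac75\,5^{-j}\theta^j\le2\rho_j-\rho_{j+1}\le6\cdot5^{-j}\theta^j.$$

So these slopes are nonincreasing in $j$ and at least $-\phi\ge-1$. Hence $\Gamma$ is convex in $\xi$ for each $\theta\in[0,1]$.

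For $\xi>0$ we have $\Gamma(\xi)\ge-\xi\phi+c\theta^j$ for some $c>0$ and some $j$. This is positive for small $\theta>0$. Thus $\Gamma(\xi)\le0$ on $[0,1]$ only when $\xi=0$.

*The program.* Substitute $\theta=(1-\cos t_k)/2$. If $n=1$, put $l_1=0$. If $n\ge2$, put $l_m=1-\cos(t_1-1/m)$ for $1\le m\le n$. Let $\pi_m=l_1\cdots l_m$, with $\pi_0=1$, and define

$$g(x)=\sum_{m=1}^n\pi_{m-1}\big(\Gamma(x_m)-x_ml_m\big),\qquad f(x)=-x_n.$$

Then $g$ is $S$-convex. If $x_m$ is the first nonzero coordinate of $x$, then on the zero set of $l_m$ the function $g(x)$ is a positive constant times $\Gamma(x_m)$. Hence $F=\{0\}$ and $\mu=0$.

*Every chain is slow.* For $\beta=\omega\cdot(m-1)+j$ with $1\le m\le n$, put

$$w_\beta=\pi_{m-1}(l_m+\theta^j).$$

We claim that $w_\beta\in E_\beta$ in every reduction chain. This is clear at $0$. It passes to the limit ordinals $\omega\cdot m$ with $m<n$, because $w_{\omega\cdot m}\preceq\pi_m\le w_{\omega\cdot(m-1)+j}$ for all $j$.

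Assume the claim at $\beta$. Let $u_m$ be the $m$th unit vector. For $i\ge j$, the function

$$y_i=-2^ig(2^{-i}u_m)=\pi_{m-1}(l_m+\eta_i)$$

lies in $I(w_\beta)\subset E_\beta-E_\beta$. So every reducing $\lambda$ has $\lambda y_i\le0$.

Given $\varepsilon>0$, choose $c\ge1$ with $c\phi\ge\theta^{j+1}-\varepsilon\theta^j$ on $[0,1]$. Then choose $i\ge j$ with $3c\,5^{-i}\le\varepsilon$. By (4.4),

$$cy_i\ge w_{\beta+1}-2\varepsilon w_\beta.$$

The difference of the two sides is a nonnegative member of $I(w_\beta)$, so it lies in $E_\beta$. Hence $\lambda w_{\beta+1}\le2\varepsilon\lambda w_\beta$. Letting $\varepsilon\to0$ gives $w_{\beta+1}\in E_{\beta+1}$, which proves the claim.

*No early multiplier.* A certificate of length less than $\omega\cdot n$ can be lengthened to one of length $\beta=\omega\cdot(n-1)+j$. Let $\lambda$ be its multiplier. Taking $x=2^{-i}u_n$ in (2.2) gives

$$\lambda y_i\le-1\quad\text{for all }i\ge j.$$

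But $y_i\ge-3\cdot5^{-i}w_\beta$ by (4.4), so $\lambda y_i\ge-3\cdot5^{-i}\lambda w_\beta\to0$. This is a contradiction.

The last statement of the theorem follows from Theorem 3.1(a) and (c). When $k=1$, add unused variables to the example for $n=1$. ∎

**Remark 4.1.** Both constructions show that *every* reducing functional at stage $\beta$ annihilates $w_{\beta+1}$, and in the first construction all of $G_{\beta+1}$. The lower bounds therefore persist if each step intersects the face with the kernels of all reducing functionals at once.

## 5. Examples

We now show that quasianalyticity cannot be weakened within the Denjoy–Carleman scale. Assume that $\sum1/(jm_j)<\infty$, as happens for the Gevrey classes. The dimension $k\ge1$ is arbitrary.

We need the following standard fact [9, Theorem 1.3.5]. If $a_0\ge a_1\ge\dots>0$ is summable, there is a nonnegative smooth function of integral $1$, supported in $[0,\sum a_j]$, whose $j$th derivative is bounded by $2^j/(a_0\cdots a_j)$.

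Take $a_0=\eta$ and $a_j=\min(\eta,2/(jm_j))$, with $\eta$ small, and form products in the $k$ variables. This gives nonzero members of $Y_1\cap S$ with arbitrarily small support. Summing suitable translates of these with small coefficients, we find that

$$\text{every open subset of }T\text{ equals }\{w>0\}\text{ for some }w\in Y_1\cap S.\tag{5.1}$$

Fix a sequence $(q_n)_{n\ge1}$ of distinct nonzero points of $T$ converging to $0$.

**Example 5.1.** Every countable ordinal $\alpha$ is the depth of a linear program on $\ell_2$.

Let $\mathcal A=\bigcap_{L>1}Y_L$. By Leibniz's rule and the inequality $M_iM_j\le M_{i+j}$, a product of two members of $Y_L$ lies in $Y_{L'}$ for all $L'>L$. So $\mathcal A$ is an algebra, and it contains $Y_1$ and the trigonometric polynomials.

Choose distinct points $p_\gamma$, $\gamma<\alpha$, among the $q_n$. By (5.1), there is $w_\beta\in Y_1\cap S$ whose zero set is the closure of $\{p_\gamma:\gamma<\beta\}$. Each $q_n$ is isolated in the sequence, so (4.1) holds. Proposition 4.1 now gives a linear program of depth $\alpha$.

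**Example 5.2.** There is a linear program on $\ell_2$ with $\mathcal P^==\{0\}$ and no certificate of any length.

By (5.1), choose $w_n\in S$, of norm at most $1$ in $Y_1$, whose zero set is $\{0\}\cup\{q_m:m\ne n\}$. Put

$$g(x)=-\sum_n4^{-n}x_nw_n,\qquad f(x)=\sum_n2^{-n}x_n.$$

Evaluation at the points $q_n$ shows that $F$ is the nonnegative cone of $\ell_2$. Thus $\mu=0$ and $\mathcal P^==\{0\}$.

Every face $E\supset S^f$ contains all the $w_n$. So $F_E$ contains $-u_n$ for each unit vector $u_n$. At these points (2.2) reads

$$\lambda w_n\ge2^n\quad\text{for all }n.$$

This fails for every distribution, and indeed for every linear functional bounded on the unit ball of $Y_1$.

Relation (1.1) of Borwein and Wolkowicz still holds for this program. However, its remainder cannot be replaced by any system of linear equations in $g(x)$ that is valid on $F$, since every such system is also satisfied by the points $-u_n$.
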